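# The Sparse Vector Technique, Beyond Linear Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse vector technique privately compares a stream of arbitrary low-sensitivity queries to a threshold. Kaplan, Mansour, and Stemmer showed that for *linear* queries its error can scale with $\sqrt{k}$, where $k$ bounds the number of above-threshold queries to which a single record contributes. We ask what happens for other queries, where the contribution of a record depends on the rest of the database.

We show that individual charging is still possible. For adaptively chosen sensitivity-1 queries on $n$ users we obtain error $\sqrt{k\log n}$. For queries that count items shared by groups of at most $s$ users we obtain error $\sqrt{k\log s}$ in polynomial time. Both bounds hide factors polynomial in $\frac1\varepsilon\log\frac m\delta$, where $m$ is the number of queries, and both are tight up to such factors.

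The dependence on the number of users appears only when the queries are both nonlinear and online. If $n$ is large enough, then even for $k=1$ every private online algorithm has error $\Omega(\sqrt m)$, whereas error $O(\log^2 m)$ is possible offline.

## 1 Introduction

Differential privacy [DMNS06] requires that a computation behave almost identically whether or not a given person takes part in it. In this paper a *record* is a pair $(j,v)$, where $j\in[n]$ is a user, $n\ge2$, and $v$ comes from an arbitrary domain. A *database* is a set of records of distinct users. Two databases are *neighboring* if one equals the other with a single record added.

**Definition 1.1** ([DMNS06]). An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-*differentially private* if $\Pr[\mathcal A(S)\in F]\le e^\varepsilon\Pr[\mathcal A(S')\in F]+\delta$ for all neighboring $S,S'$ and all events $F$.

**The sparse vector technique.** Queries $f_1,\dots,f_m$ arrive one at a time. Each has *sensitivity 1*, meaning that its values on neighboring databases differ by at most 1. We want to know which queries are *meaningful*, that is, satisfy $f_i(S)\ge t$ for a given threshold $t$. Repeated use of algorithm `AboveThreshold` [DNRRV09, HR10] finds them with error roughly $\sqrt c$, where $c$ is their number. The queries need no other structure.

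**Individual charging.** Kaplan, Mansour, and Stemmer [KMS21] considered counting queries, $f_i(S)=\sum_{x\in S}f_i(x)$. They replaced $c$ by the largest number $k^*$ of meaningful queries that count the same record. Their algorithm, `ThresholdMonitor`, keeps a counter for every record and deletes the record once its counter is exhausted.

Linearity is central to their analysis. The counter of $x$ depends only on $x$ and on the public transcript. Hence two executions that differ in one record never come to differ in a second.

This fails for many ordinary statistics. A user affects the number of distinct elements only if nobody else holds her element. She affects the number of conversations on a topic only if her partners are present. One record can now change the counters of many others, and deleting those records changes further counters. So we ask:

> *Is individual charging possible for all the queries that the sparse vector technique supports? If so, what does it cost?*

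### 1.1 Our contributions

We measure contributions on the actual database and its subsets.

**Definition 1.2.** A record $x\in T$ *contributes* to a query $f$ on $T$ if $f(T)\ne f(T\setminus\{x\})$ and at least one of these two values is $t$ or more. Let
$$k_i^*(S)=\max_{x\in T\subseteq S}\ \bigl|\{j\le i: x\text{ contributes to }f_j\text{ on }T\}\bigr|.$$

For counting queries the maximum is attained at $T=S$, and $k_m^*(S)$ is exactly the parameter $k^*$ of [KMS21].

**Definition 1.3.** Let $k\geq1$ be an integer. An online algorithm is a $(k,\alpha,\beta)$-*monitor* if the following holds with probability at least $1-\beta$, for every database $S$ and every $m$ adaptively chosen queries. Each $f_i$ with $k_i^*(S)\le k$ receives an answer in $\{\top,\bot\}$, where $\top$ implies $f_i(S)\ge t-\alpha$ and $\bot$ implies $f_i(S)\le t+\alpha$.

The bound $k$ concerns accuracy only. We require privacy on all databases. Throughout, $\varepsilon,\delta,\beta\in(0,1]$, and
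$$L=\ln\frac{16m}{\beta\delta},\qquad R=\left\lceil\frac{25L}{\varepsilon}\right\rceil .$$

**Theorem 1.4.** There is an $(\varepsilon,\delta)$-differentially private $(k,\alpha,\beta)$-monitor for arbitrary sensitivity-1 queries with $\alpha=O\bigl(R^{5/2}\sqrt{k\log n}\bigr)$.

This algorithm evaluates each query on $n^{O(R)}$ subsets of the database. Our second algorithm is efficient, and handles counts of items that have several owners. An *$s$-group query* is given by a family $\mathcal G$ of nonempty sets of at most $s$ records, called *groups*. For every database $T$, the members of $\mathcal G(T)=\{G\in\mathcal G:G\subseteq T\}$ must be pairwise disjoint. The value of the query is $|\mathcal G(T)|$. These queries are monotone and have sensitivity 1. Counting queries are the case $s=1$.

**Theorem 1.5.** There is an $(\varepsilon,\delta)$-differentially private $(k,\alpha,\beta)$-monitor for $s$-group queries with $\alpha=O\bigl(R^2\sqrt{k\log(sR)}\bigr)$. Given the lists $\mathcal G_i(S)$, it runs in polynomial time.

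The factors $\sqrt{\log n}$ and $\sqrt{\log s}$ have no counterpart for linear queries. We show that they are necessary.

**Theorem 1.6.** Let $\varepsilon\le1/100$, $\delta\le(\varepsilon/k)^4$, $3\le s\le n$, and $m\ge k\ln s$. Write $\Lambda=\ln\frac{k\ln s}{\varepsilon}$, and suppose that $\ln s\ge C\Lambda^3$ for a sufficiently large absolute constant $C$. For a suitable domain and threshold, every $(\varepsilon,\delta)$-differentially private $(k,\alpha,1/100)$-monitor for $s$-group queries has
$$\alpha=\Omega\left(\frac1\varepsilon\sqrt{k\cdot\frac{\ln s}{\Lambda}\cdot\min\Bigl\{\ln\frac1\delta,\ \frac{\ln s}{\Lambda^2}\Bigr\}}\right).$$
This holds even when the queries are chosen non-adaptively.

Since $\Lambda\le R$, in this range Theorems 1.4 and 1.5 are optimal up to powers of $R$. We do not determine the best power of $R$. In particular, our dependence on $1/\varepsilon$ is worse than the one known for linear queries.

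Two special cases of the lower bound are worth stating.

- Fix small constants $\varepsilon,\delta$, and let $k=1$. With $n=2^{O(m\log m)}$ users, the error must be $\Omega(\sqrt m)$ (Theorem 5.1). This is essentially the cost of answering every query by composition. In contrast, error $O(\log m)$ is possible for counting queries [KMS21], and error $O(\log^2m)$ is possible if the queries are known in advance (Remark 3.5).
- For $\delta=1/\mathrm{poly}(n)$ and $s=n$, the bound is $\frac1\varepsilon\sqrt{k\log n\log(1/\delta)}$ up to powers of $\Lambda$. So the new factor multiplies the usual $\sqrt{\log(1/\delta)}$.

#### 1.1.1 Our algorithms

Call a database *light* if no record has exceeded its budget, either on it or on a slightly smaller subset. We use `AboveThreshold` to halt when the input is far from every light database. The work lies in answering when the input can be made light by removing a few records. Omitting some details, we do so as follows.

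> **Algorithm `SubsetMonitor` (simplified).** On receiving a query $f_i$:
> 1. List the currently light subsets of $S$ that miss at most $R$ records.
> 2. Average $\max\{f_i,t\}$ over the list, and release the average with Gaussian noise.

**First difficulty.** *The right records to remove depend on future queries.*

**Resolution.** The algorithm never commits to a choice. Any two light subsets that are close to each other have close vectors of answers so far. The list only shrinks, and it can be halved only $O(R\log n)$ times. A harmonic sum then bounds the distance between the averages computed on neighboring inputs.

**Second difficulty.** *An efficient algorithm cannot keep this list, and its decisions on neighboring inputs may drift apart.*

**Resolution.** For group queries we return to counters, but never delete a record. A record over its budget gets an exponentially growing weight, and we skip a group when it holds a noticeable share of the total weight. We do not track the differences between two executions. Instead we show that both stay close to one solution chosen in hindsight.

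#### 1.1.2 The lower bound

Place the users at the leaves of a tree, and walk from the root to a random leaf $J$. At each node, ask $k$ queries whose groups are the subtrees of its children. Removing $J$ breaks all the groups on the walk, and leaves every other user in at most $k$ groups.

A monitor must therefore be accurate without $J$, and by privacy also with $J$. When $J$ is present, the monitor cannot tell which group the walk will enter next, so it leaks a little about each of them. These leaks add up on $J$.

### 1.2 Related work

Cohen and Lyu [CL23] improved the error of [KMS21] to $O\bigl(\frac1\varepsilon\sqrt{k\log(1/\delta)}\log\frac m\beta\bigr)$ for $k\gtrsim\log\frac1\delta$, again for linear queries. Feldman and Zrnic [FZ21] and, recently, Liu et al. [LCC+26] give individual accounting for general mechanisms. They charge a record according to its worst effect over *all* databases. Liu et al. point out that data-dependent charges could destroy the neighboring relation. In the example of distinct elements, worst-case accounting charges every user for every query.

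Our light sets are a version of the stable sets of Kohli and Laskowski [KL23], developed further by Linder et al. [LRSS25]. Comparing two such sets through their intersection also comes from this line of work, which treats a function given in advance. Dong, Sun, and Yi [DSY23] answer an offline batch of join queries with data-dependent error.

Jain, Smith, and Wagaman [JSW24] used `AboveThreshold` to obtain an online form of propose-test-release [DL09], and we use their template. They combine it with projections designed for bounded-degree graphs. They also observe that the general extension theorem of Borgs et al. [BCSZ18] is an offline statement. Our lower bound shows that removing a promise online can be very costly.

Averaging over surviving hypotheses and using exponential weights are standard in online learning and admission control [Lit88, AAP93]. Our lower bound combines fingerprinting [BUV14, BSU17] with nested sets, as in lower bounds for online assignment [ANR95].

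## 2 Preliminaries

**Notation.** We write $z_+=\max\{z,0\}$. For a function $u$ on records and a set $G$, we write $u(G)=\sum_{x\in G}u(x)$. An interactive algorithm is differentially private if, for every adversary choosing the queries, the transcript satisfies Definition 1.1.

**Algorithm `AboveThreshold`.** Given a parameter $\varepsilon_0$ and a threshold, this algorithm adds $\mathrm{Lap}(2/\varepsilon_0)$ noise to the threshold once. It adds fresh $\mathrm{Lap}(4/\varepsilon_0)$ noise to each query, and halts when a noisy value first reaches the noisy threshold. Only the halting time is revealed.

**Theorem 2.1** ([DNRRV09, HR10]). On sensitivity-1 queries, `AboveThreshold` is $(\varepsilon_0,0)$-differentially private.

**Testing and releasing.** Both of our algorithms follow the template below. It uses a number $B$, a *distance* $D_i(S)\in\{0,1,2,\dots\}$, and an *estimate* $\mu_i(S)\in\mathbb R$. The last two are deterministic functions of $S$ and the first $i$ queries.

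> **Algorithm `TestAndRelease`.**
> 1. Start `AboveThreshold` on $S$ with parameter $\varepsilon/2$ and threshold $R/2$. Let $\sigma=4B\sqrt L/\varepsilon$.
> 2. In round $i$, give the query $D_i$ to `AboveThreshold`. If it halts, then halt. Otherwise output $a_i=\mu_i(S)+\mathcal N(0,\sigma^2)$.

**Lemma 2.2.** With probability at least $1-\beta$, `TestAndRelease` does not halt in any round with $D_i(S)=0$, and every answered round satisfies $D_i(S)<R$ and $|a_i-\mu_i(S)|\le BR/4$.

Moreover, the algorithm is $(\varepsilon,\delta)$-differentially private if the following hold for every query sequence, every $i$, and all neighboring $S,S'$:

(a) $|D_i(S)-D_i(S')|\le1$.

(b) If $D_i(S)\le R$ and $D_i(S')\le R$, then $\sum_{j\le i}(\mu_j(S)-\mu_j(S'))^2\le B^2$.

The proof follows [JSW24] and appears in Appendix A.

## 3 Algorithm `SubsetMonitor` and its Analysis

We prove a more general statement than Theorem 1.4. The queries $g_1,\dots,g_m$ of this section are arbitrary real functions, with no bound on their sensitivity, and $k>0$ is any real number.

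**Definition 3.1.** A database $T$ is *$\rho$-light at time $i$* if
$$\sum_{j\le i}\bigl(g_j(U)-g_j(U\setminus\{x\})\bigr)^2\le k\qquad\text{for all }x\in U\subseteq T\text{ with }|T\setminus U|<\rho .$$

The condition is vacuous for $\rho\le0$, and it becomes stronger as $\rho$ or $i$ grows.

> **Algorithm `SubsetMonitor`.** Let $r=2R+1$. Run `TestAndRelease` with the following choices.
> 1. $D_i(S)$ is the least integer $d\ge0$ for which some $T\subseteq S$ with $|S\setminus T|\le d$ is $(r-d)$-light at time $i$.
> 2. $\mu_i(S)$ is the average of $g_i(T)$ over
> $$V_i(S)=\{T\subseteq S:\ |S\setminus T|\le R\text{ and }T\text{ is }(R+1)\text{-light at time }i\},$$
> or $0$ if this set is empty.
> 3. $B=r\sqrt{k\,(1+2R\ln(n+1))}$.

Note that $V_1(S)\supseteq V_2(S)\supseteq\cdots$. Also, $D_i(S)\le R$ implies $V_i(S)\ne\emptyset$, because $r-d\ge R+1$ for $d\le R$.

**Theorem 3.2.** With probability at least $1-\beta$, for every $i$ such that $S$ is $r$-light at time $i$, `SubsetMonitor` answers $g_i$ and
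$$|a_i-g_i(S)|\le R\sqrt k+BR/4=O\bigl(R^{5/2}\sqrt{k\log n}\bigr).$$

*Proof.* For such an $i$ we have $D_j(S)=0$ for all $j\le i$. Each $T\in V_i(S)$ is reached from $S$ by at most $R$ removals, and each removal changes $g_i$ by at most $\sqrt k$. Hence $|\mu_i(S)-g_i(S)|\le R\sqrt k$. Now apply Lemma 2.2. ∎

**Theorem 3.3.** `SubsetMonitor` is $(\varepsilon,\delta)$-differentially private.

The proof uses the following lemma.

**Lemma 3.4.** Let $P_1\supseteq\dots\supseteq P_i$ be nonempty finite sets. Let $\Delta_j(\pi)$ be real numbers such that $\sum_{j:\,\pi\in P_j}\Delta_j(\pi)^2\le K$ for every $\pi\in P_1$. If $\bar\Delta_j$ is the average of $\Delta_j$ over $P_j$, then $\sum_{j\le i}\bar\Delta_j^2\le K(1+\ln|P_1|)$.

*Proof of Theorem 3.3.* Fix a query sequence and neighbors $S$ and $S'=S\cup\{x'\}$. We verify the two conditions of Lemma 2.2.

**Condition (a).** If $T$ witnesses $D_i(S)\le d$, then it also witnesses $D_i(S')\le d+1$. Conversely, suppose that $T'$ witnesses $D_i(S')\le d$. Then $T'\setminus\{x'\}$ misses at most $d$ records of $S$ and is $(r-d-1)$-light. Hence $D_i(S)\le d+1$.

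**Condition (b).** Suppose that $D_i(S),D_i(S')\le R$. The sets $P_j=V_j(S)\times V_j(S')$, for $j\le i$, are nested and nonempty, and $|P_1|\le(n+1)^{2R}$. Define $\Delta_j(T,T')=g_j(T)-g_j(T')$, so that $\bar\Delta_j=\mu_j(S)-\mu_j(S')$.

Fix $(T,T')\in P_1$, and let $j\le i$ be the last time at which this pair belongs to $P_j$. Both sets are contained in $S'$, so
$$|T\setminus T'|\le|S'\setminus T'|\le R,\qquad |T'\setminus T|\le|S'\setminus T|\le R+1 .$$
Move from each of $T$ and $T'$ to $T\cap T'$ by removing one record at a time. This takes at most $r$ steps in total. Both sets are $(R+1)$-light at time $j$, so each step moves the vector $(g_1,\dots,g_j)$ by at most $\sqrt k$ in Euclidean norm. Therefore $\sum_{l\le j}\Delta_l(T,T')^2\le r^2k$. Lemma 3.4 with $K=r^2k$ gives condition (b). ∎

*Proof of Lemma 3.4.* Order $P_1$ as $\pi_1,\pi_2,\dots$ so that every $P_j$ is an initial segment. Then $\pi_q\in P_j$ implies $|P_j|\ge q$. By Jensen's inequality,
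$$\sum_j\bar\Delta_j^2\le\sum_j\sum_{\pi\in P_j}\frac{\Delta_j(\pi)^2}{|P_j|}\le\sum_{q=1}^{|P_1|}\frac1q\sum_{j:\,\pi_q\in P_j}\Delta_j(\pi_q)^2\le K(1+\ln|P_1|).\qquad∎$$

*Proof of Theorem 1.4.* Run `SubsetMonitor` on $g_i=\max\{f_i,t\}$. Removing $x$ from $U$ changes $g_i$ by at most 1, and changes it only if $x$ contributes to $f_i$ on $U$. So $k_i^*(S)\le k$ implies that $S$ is $r$-light at time $i$.

Let $\alpha_0$ be the error bound of Theorem 3.2, and answer $\top$ if and only if $a_i>t+\alpha_0$. Then $\top$ implies $f_i(S)>t$, and $\bot$ implies $f_i(S)\le t+2\alpha_0$. ∎

**Remark 3.5 (offline queries).** If all queries are known in advance, use $D_m$ in every round, and let $\mu_i(S)=g_i(T)$ for one fixed $T\in V_m(S)$. The proof above then allows $B=r\sqrt k$, which gives error $O(R^2\sqrt k)$ for every $n$. This is essentially the algorithm of [KL23] with Gaussian noise.

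**Example 3.6 (distinct elements).** Suppose that each user holds one element at each time step, and that $g_i$ is the number of distinct elements at step $i$. Call an element *rare* at a step if at most $r$ users hold it. If no user holds a rare element in more than $k$ steps, then $S$ is $r$-light. So all $m$ counts can be released online with error $O(R^{5/2}\sqrt{k\log n})$, however often the users change their elements.

### 3.1 When $k$ is unknown

For sensitivity-1 queries, $|\mu_i(S)-g_i(S)|\le R$ whenever $V_i(S)\neq\emptyset$. By Lemma 2.2, every *released* answer is therefore accurate, even when the guess $k\ge1$ is too small.

We can thus run $q=1+\lceil\log_2m\rceil$ instances in sequence, with $k=1,2,4,\dots$ and parameters $(\varepsilon/q,\delta/q,\beta/q)$. When an instance halts, the next one takes over from the current query. Privacy follows from composition. With probability at least $1-\beta$, query $i$ is answered accurately by an instance with $k\le2\max\{k_i^*(S),1\}$. The same device applies to the algorithm of the next section.

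## 4 Algorithm `GroupMonitor` and its Analysis

Let $f_i(T)=|\mathcal G_i(T)|$ be $s$-group queries.

> **Algorithm `GroupMonitor`.** Let $\kappa=2k$ and $Z=32(R+1)$. Run `TestAndRelease` with the following choices.
>
> 1. $D_i(S)$ is the least integer $d\ge0$ for which there is $u:S\to[0,1]$ with $u(S)\le d$ and
> $$\sum_{j\le i:\ f_j(S)\ge t+d}\ \ \sum_{G\in\mathcal G_j(S):\ x\in G}(1-u(G))_+\le k\qquad\text{for every }x\in S.\tag{1}$$
> 2. To compute $\mu_i(S)$, keep a counter $c(x)$ for every $x\in S$, initially $0$. If $f_i(S)<t+R$, set $\mu_i(S)=t+R$. Otherwise call round $i$ *active*, and do the following.
>    - Let $y(x)=\bigl(e^{c(x)/\kappa-1}-1\bigr)_+$ and $W=Zs+y(S)$.
>    - *Accept* each $G\in\mathcal G_i(S)$ with $y(G)<W/Z$, and *reject* the others.
>    - Add 1 to the counter of every member of an accepted group.
>    - Let $\mu_i(S)$ be the larger of $t+R$ and the number of accepted groups.
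> 3. $B=3Z\sqrt{k\ln(Zs)}$.

For fixed $d$, the condition in Step 1 is a linear feasibility problem, and it is feasible for $d=|S|$. So the algorithm runs in polynomial time.

**Theorem 4.1.** With probability at least $1-\beta$, `GroupMonitor` answers every $f_i$ with $k_i^*(S)\le k$, and all of its answers satisfy
$$|a_i-\max\{f_i(S),t\}|\le Z+BR/4=O\bigl(R^2\sqrt{k\log(sR)}\bigr).$$

*Proof.* If $k_i^*(S)\le k$, then $u=0$ shows that $D_j(S)=0$ for all $j\le i$. The groups of one round are disjoint and $y(S)<W$, so fewer than $Z$ of them are rejected. Hence $|\mu_i(S)-\max\{f_i(S),t\}|$ is at most $Z$ in active rounds and at most $R$ in the others. Now apply Lemma 2.2. ∎

**Theorem 4.2.** `GroupMonitor` is $(\varepsilon,\delta)$-differentially private.

Theorem 1.5 follows from these two theorems by thresholding $a_i$, as in the proof of Theorem 1.4. The main step towards privacy compares one execution with a solution chosen in hindsight.

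**Lemma 4.3.** Fix $i$ queries, a database $T$, and $u:T\to[0,1]$ with $u(T)\le R+1$. Call a group *covered* if $u(G)\ge1/2$. Suppose that every record lies in at most $\kappa$ uncovered groups over the rounds $j\le i$ that are active for $T$. Let $\mu_j^*$ be the larger of $t+R$ and the number of uncovered groups in $\mathcal G_j(T)$. Then
$$\sum_{j\le i}(\mu_j(T)-\mu_j^*)^2\le(B/2)^2 .$$

*Proof of Theorem 4.2.* Fix a query sequence and neighbors $S$ and $S'=S\cup\{x'\}$. Recall that $f_j(S)\le f_j(S')\le f_j(S)+1$.

**Condition (a).** A feasible pair $(d,u)$ for $S'$ restricts to a feasible pair for $S$, because the sums in (1) only lose terms. Conversely, let $(d,u)$ be feasible for $S$. Set $u(x')=1$ and replace $d$ by $d+1$. Groups that contain $x'$ add nothing to (1), and $f_j(S')\ge t+d+1$ implies $f_j(S)\ge t+d$. So the new pair is feasible for $S'$.

**Condition (b).** Let $(d,u)$ witness $D_i(S')\le R$, and raise $u(x')$ to 1. Then (1) still holds, and $u(S')\le R+1$.

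Every round that is active for $S$ or for $S'$ has $f_j(S')\ge t+R\ge t+d$. An uncovered group of such a round adds more than $1/2$ to the sum in (1) for each of its members. Hence Lemma 4.3 applies to $S'$, and also to $S$ with the restriction of $u$.

No uncovered group contains $x'$, so the vector $\mu^*$ is the same in both applications. The triangle inequality gives condition (b). ∎

*Proof of Lemma 4.3.* We count two kinds of disagreement in rounds $1,\dots,i$. Let $N$ be the number of accepted covered groups, and let $N'$ be the number of rejected uncovered groups.

**Accepted covered groups.** Let $c^\circ(x)$ be the number of covered groups accepted so far that contain $x$. By assumption, $c^\circ(x)\le c(x)\le c^\circ(x)+\kappa$. Consequently,
$$y(x)\le e^{c^\circ(x)/\kappa}-1\qquad\text{and}\qquad e^{c^\circ(x)/\kappa}\le e\,(y(x)+1).$$
Define the potential
$$\Phi=Zs+\sum_{x\in T}\bigl(e^{c^\circ(x)/\kappa}-1\bigr).$$
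It starts at $Zs$ and always satisfies $\Phi\ge W$. Since $\kappa\ge2$, we have $e^{1/\kappa}-1\le1.3/\kappa$. So accepting a covered group $G$ raises $\Phi$ by
$$(e^{1/\kappa}-1)\sum_{x\in G}e^{c^\circ(x)/\kappa}\le\frac{1.3\,e}{\kappa}\bigl(y(G)+s\bigr)\le\frac{1.3\,e}{\kappa}\cdot\frac{2W}{Z}\le\frac{8\Phi}{\kappa Z}.$$
Here all quantities are taken at the start of the round, which is valid because the groups of a round are disjoint. It follows that after round $i$,
$$\Phi\le Zs\cdot\exp\Bigl(\frac{8N}{\kappa Z}\Bigr).\tag{2}$$

Since $e^{c^\circ(x)/\kappa}\le\Phi$, every record has $c^\circ(x)\le\kappa\ln(Zs)+8N/Z$. Every covered group has $2u(G)\ge1$, and $2u(T)\le Z/16$. Therefore
$$N\le2\sum_{x}u(x)c^\circ(x)\le\frac{Z}{16}\Bigl(\kappa\ln(Zs)+\frac{8N}Z\Bigr).$$
Rearranging gives $N\le\frac18\kappa Z\ln(Zs)$. Substituting in (2) shows that $W\le\Phi\le(Zs)^2$ throughout.

**Rejected uncovered groups.** Let $y_j$ and $W_j$ be the values of $y$ and $W$ given by the counters at the start of round $j$. They are nondecreasing in $j$, with $y_1=0$ and $W_1=Zs$. A group rejected in round $j$ satisfies $Zy_j(G)/W_j\ge1$, and each record lies in at most $\kappa$ rejected uncovered groups. Hence
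$$N'\le\kappa Z\sum_x\max_{j\le i}\frac{y_j(x)}{W_j}\le\kappa Z\sum_x\sum_{l=2}^{i}\frac{y_l(x)-y_{l-1}(x)}{W_l}=\kappa Z\sum_{l=2}^i\frac{W_l-W_{l-1}}{W_l}.$$
The last sum is at most $\ln(W_i/W_1)\le\ln(Zs)$. Thus $N'\le\kappa Z\ln(Zs)$.

**Combining the bounds.** In an inactive round, $\mu_j(T)=\mu_j^*=t+R$. In an active round, $|\mu_j(T)-\mu_j^*|$ is at most the absolute difference between the number of accepted covered groups and the number of rejected uncovered groups.

A round has at most $2(R+1)\le Z$ covered groups and fewer than $Z$ rejected groups. So $|\mu_j(T)-\mu_j^*|\le Z$ for every $j$, and these differences sum to at most $N+N'$. Therefore
$$\sum_{j\le i}(\mu_j(T)-\mu_j^*)^2\le Z(N+N')\le\tfrac94kZ^2\ln(Zs)=(B/2)^2.\qquad∎$$

### 4.1 Shifting heavy-hitters with shared inputs

We extend the shifting heavy-hitters problem of [KMS21] to inputs with several owners, such as the topic of a conversation. At each of $m$ time steps, the users split into groups of size at most $s$, and each group holds an element of a domain $X$. The groups may change at every step and are themselves private. The *weight* of an element at a step is the number of groups that hold it.

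Formally, the record of a user lists her group and its element at every step. A group counts only if all of its members are present and agree on these values. Removing a user thus removes all of her groups.

**Corollary 4.4.** Let $R$ be defined with $m|X|$ in place of $m$. There is an $(\varepsilon,\delta)$-differentially private online algorithm, running in time polynomial in $n,m,|X|$, with the following guarantee for some $\tau=O\bigl(R^2\sqrt{k\log(sR)}\bigr)$. Suppose that each user holds an element of weight at least $\tau$ in at most $k$ steps. Then with probability at least $1-\beta$, at every step the algorithm reports all elements of weight more than $3\tau$ and none of weight at most $\tau$.

*Proof.* The weight of a given element at a given step is an $s$-group query. Let $\tau$ be the error bound of Theorem 4.1. Run `GroupMonitor` on these $m|X|$ queries with $t=\tau$, and report an element when its answer exceeds $2\tau$. ∎

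## 5 A Lower Bound for Online Algorithms

**Theorem 5.1.** Let $k,H\ge1$ and $b\ge10^4$ be integers, let $\varepsilon\le1/100$, and suppose that
$$4\ln\frac k\varepsilon\ \le\ \ln\frac1\delta\ \le\ \frac{H}{\ln(H/\varepsilon)} .$$
Consider $m=kH$ group queries on $n=b^H$ users, with domain $\{0,1\}^{H\times k}$ and threshold $t=b/2$. If there is an $(\varepsilon,\delta)$-differentially private $(k,b/100,1/100)$-monitor for these parameters, then
$$b\ge\frac{\sqrt{kH\ln(1/\delta)}}{9\varepsilon}.$$

We deduce Theorem 1.6 first.

*Proof of Theorem 1.6.* Set
$$H=\Bigl\lfloor\frac{\ln s}{\Lambda}\Bigr\rfloor,\qquad\delta'=\max\{\delta,e^{-H/\Lambda}\},\qquad b=\Bigl\lfloor\frac{\sqrt{kH\ln(1/\delta')}}{10\varepsilon}\Bigr\rfloor .$$
We have $\ln(H/\varepsilon)\le\Lambda$. For large $C$ we also have $H/\Lambda\ge4\Lambda\ge4\ln(k/\varepsilon)$ and $b\ge10^4$. So $k,H,b,\delta'$ satisfy the hypotheses of Theorem 5.1.

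Moreover, $b\le e^\Lambda$. Hence $b^H\le s\le n$, and also $kH\le m$. An $(\varepsilon,\delta)$-private algorithm is $(\varepsilon,\delta')$-private, and our $b$ violates the conclusion of Theorem 5.1. Therefore $\alpha>b/100$, which is the claimed bound. ∎

*Proof of Theorem 5.1.* Identify the users with the leaves of a complete $b$-ary tree of depth $H$.

**The instance.** For every internal node $v$ and every $\ell\in[k]$, draw a bias $p_{v,\ell}$ uniformly from $[0,1]$. For every child $w$ of $v$, draw a bit $z_{w,\ell}\sim\mathrm{Bernoulli}(p_{v,\ell})$. All draws are independent.

If $w$ has depth $d$, share $z_{w,\ell}$ among the leaves below $w$. That is, the entries $(d,\ell)$ of their records are uniformly random bits conditioned on having parity $z_{w,\ell}$. This defines a database $S$ with $n$ records.

For a node $v$ of depth $d-1$, let $f_{v,\ell}(T)$ count the children $w$ of $v$ such that all leaves below $w$ are present in $T$ and their entries $(d,\ell)$ have parity 1. This is a group query, and its definition does not depend on the random draws.

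Independently, choose a uniform leaf $J$, and let $v_0,\dots,v_H=J$ be the path to it from the root. In *stage* $d=1,\dots,H$ we ask $f_{v_{d-1},1},\dots,f_{v_{d-1},k}$.

Let $S^-$ be $S$ without the record of $J$. In $S^-$, a user can belong to a group of stage $d$ only if she lies below $v_{d-1}$ and not below $v_d$. This happens for just one $d$, so $k_m^*(S^-)\le k$.

Encode the answers as $a_{d,\ell}=1$ for $\top$ and $a_{d,\ell}=-1$ otherwise. Let $P$ and $Q$ be the joint distributions of the instance and the answers when the monitor runs on $S$ and on $S^-$, respectively. Applying privacy to each fixed instance gives
$$\mathbb E_PF\le e^\varepsilon\,\mathbb E_QF+\delta A\qquad\text{whenever }0\le F\le A,\tag{3}$$
and the same holds with $P$ and $Q$ exchanged. Treating positive and negative parts separately, we get
$$|\mathbb E_PF-\mathbb E_QF|\le2\varepsilon\,\mathbb E_Q|F|+2\delta A\qquad\text{whenever }|F|\le A.\tag{4}$$

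**The test statistic.** Write $p_{d,\ell}=p_{v_{d-1},\ell}$ and $N_{d,\ell}=f_{v_{d-1},\ell}(S)$. Define
$$Y_d=\sum_{\ell=1}^ka_{d,\ell}\,(z_{v_d,\ell}-p_{d,\ell}),\qquad\Gamma_d=\sum_{\ell=1}^ka_{d,\ell}\,(2p_{d,\ell}-1).$$
Both lie in $[-k,k]$. The first measures leakage about $J$, and the second measures accuracy. Let
$$\lambda=\sqrt{\frac{\ln(1/\delta)}{kH}}\le1,\qquad M_0=1,\qquad M_d=M_{d-1}\,(1+\lambda Y_d)_+ .$$
Let $I_d$ indicate the event that $M_0,\dots,M_{d-1}\le\delta^{-1/2}$. Our statistic is the stopped value
$$\bar M=1+\sum_{d=1}^HI_d\,(M_d-M_{d-1}),$$
which lies in $[0,2k\delta^{-1/2}]$. The hypothesis on $\delta$ gives $\delta^{1/4}\le\varepsilon/k\le1/100$.

**Analysis without $J$.** Under $Q$, condition on $\mathcal V$, which consists of $J$, all the biases, $S^-$, and the answers. One share of every bit $z_{v_d,\ell}$ is missing from $S^-$. So given $\mathcal V$, these bits are still independent with means $p_{d,\ell}$. Hence the $Y_d$ are conditionally independent, and each is a sum of $k$ independent centered terms with ranges of length 1.

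Let $\theta=\lambda^2k$, so that $\theta\le1/\ln(H/\varepsilon)\le 1$. By Hoeffding's inequality,
$$0\le\mathbb E_Q[(1+\lambda Y_d)_+\mid\mathcal V]-1=\mathbb E_Q[(-1-\lambda Y_d)_+\mid\mathcal V]\le\int_1^\infty e^{-2x^2/\theta}\,dx\le e^{-1/\theta}\le\frac\varepsilon H .$$
Thus, given $\mathcal V$, the sequence $M_d$ is a nonnegative submartingale whose means lie in $[1,e^\varepsilon]$. By optional stopping,
$$\mathbb E_Q\bar M\le e^\varepsilon.\tag{5}$$

We also have $\mathbb E_Q[M_d^2\mid\mathcal V]\le(1+\theta/4)^H\le\delta^{-1/4}$. Doob's maximal inequality, applied to $M_d^2$, gives $\Pr_Q[I_d=0\mid\mathcal V]\le\delta^{3/4}$. By Cauchy–Schwarz, $\mathbb E_Q[(1-I_d)M_{d-1}\mid\mathcal V]\le\delta^{1/4}$. Therefore
$$0.98\le\mathbb E_Q[I_dM_{d-1}\mid\mathcal V]\le1.02 .\tag{6}$$

Next we use accuracy. Fix $(d,\ell)$, drop these indices, and let $\alpha=b/100$. The value of the query on $S^-$ is $N$ or $N-1$. So when the monitor succeeds, $a$ is the sign of $N-b/2$ whenever $|N-b/2|>\alpha+1$. On success we therefore have
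$$a(2p-1)\ge|2p-1|-4\Bigl|\frac Nb-p\Bigr|-\frac{4(\alpha+1)}b .$$
Failure has probability at most $1/100$, and in that case $a(2p-1)\ge|2p-1|-2$. Since $\mathbb E|2p-1|=1/2$ and $\mathbb E|N/b-p|\le1/(2\sqrt b)$, we obtain
$$\mathbb E_Q[a(2p-1)]\ge\frac12-\frac2{\sqrt b}-\frac{4(\alpha+1)}b-0.02\ge0.4 .$$
So $\mathbb E_Q\Gamma_d\ge0.4k$. As $\Gamma_d$ is determined by $\mathcal V$, inequality (6) yields $\mathbb E_Q[I_dM_{d-1}\Gamma_d]\ge0.38k$. Applying (4) with $A=k\delta^{-1/2}$ gives
$$\mathbb E_P[I_dM_{d-1}\Gamma_d]\ge0.38k-2.04\,\varepsilon k-2k\sqrt\delta\ge k/3 .\tag{7}$$

**Analysis with $J$.** Under $P$, fix $d$. Condition on $\mathcal F$, which consists of $S$, the coins of the monitor, the nodes $v_0,\dots,v_{d-1}$, and the biases at depths less than $d-1$.

*Because the monitor is online*, $\mathcal F$ determines the answers of stages $1,\dots,d$. It therefore also determines $I_dM_{d-1}$. Given $\mathcal F$, the node $v_d$ is a uniform child of $v_{d-1}$. The bias $p_{d,\ell}$ has the posterior distribution $\mathrm{Beta}(N+1,b-N+1)$, where $N=N_{d,\ell}$. Hence
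$$\mathbb E_P[z_{v_d,\ell}-p_{d,\ell}\mid\mathcal F]=\frac Nb-\frac{N+1}{b+2}=\frac{2N-b}{b(b+2)}=\frac1b\,\mathbb E_P[2p_{d,\ell}-1\mid\mathcal F].$$
Multiplying by $I_dM_{d-1}a_{d,\ell}$, summing over $\ell$, and using (7), we get
$$\mathbb E_P[I_dM_{d-1}Y_d]=\frac1b\,\mathbb E_P[I_dM_{d-1}\Gamma_d]\ge\frac k{3b}.$$
Since $M_d-M_{d-1}\ge\lambda M_{d-1}Y_d$, it follows that
$$\mathbb E_P\bar M\ge1+\frac{\lambda kH}{3b}.$$

**Conclusion.** By (3) and (5), $\mathbb E_P\bar M\le e^{2\varepsilon}+2k\sqrt\delta\le1+3\varepsilon$. Comparing the two bounds gives
$$b\ge\frac{\lambda kH}{9\varepsilon}=\frac{\sqrt{kH\ln(1/\delta)}}{9\varepsilon}.\qquad∎$$

## A Proof of Lemma 2.2

**Utility.** Let $E$ be the event that, in `AboveThreshold`, the threshold noise has magnitude at most $4L/\varepsilon$ and all $m$ query noises have magnitude at most $8L/\varepsilon$. It fails with probability at most $(m+1)e^{-L}\le\beta\delta/8$. Since $R/2>12L/\varepsilon$, under $E$ the algorithm continues when $D_i(S)=0$ and halts when $D_i(S)\ge R$.

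Except with probability $2me^{-L}\le\beta/8$, all the Gaussian noises have magnitude at most $\sigma\sqrt{2L}\le BR/4$. This proves the first part of the lemma.

**Privacy.** Fix neighbors $S,S'$ and an adversary. By conditioning on its coins, we may take the adversary to be deterministic. For $T\in\{S,S'\}$, consider the following idealized execution.

1. Interact with the adversary for all $m$ rounds, answering $\nu_i(T)+\mathcal N(0,\sigma^2)$. Here $\nu_i(T)=\mu_i(T)$ if both $D_i(S)$ and $D_i(S')$ are at most $R$, and $\nu_i(T)=0$ otherwise.
2. Run `AboveThreshold` on $T$ with the resulting queries $D_1,\dots,D_m$. If it halts in round $i$, cut the transcript just before the $i$th answer.

In the first step, $\Delta_i=\nu_i(S)-\nu_i(S')$ is a function of the previous answers. Condition (b), applied to the last round in which both distances are at most $R$, shows that $\sum_i\Delta_i^2\le B^2$ on every transcript.

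In the execution on $S$, write the $i$th noise as $\sigma\zeta_i$. The log-likelihood ratio of the first step is
$$\frac1\sigma\sum_i\Delta_i\zeta_i+\frac1{2\sigma^2}\sum_i\Delta_i^2 .$$
For every $\gamma$, the variable $\exp\bigl(\gamma\sum_i\Delta_i\zeta_i-\frac{\gamma^2}2\sum_i\Delta_i^2\bigr)$ has mean 1. Taking $\gamma=\sqrt{2L}/B$ and using Markov's inequality, we get $\sum_i\Delta_i\zeta_i\le B\sqrt{2L}$ except with probability $e^{-L}\le\delta/16$. When this inequality holds, the log-likelihood ratio is at most
$$\frac{\sqrt2\,\varepsilon}4+\frac{\varepsilon^2}{32L}\le\frac\varepsilon2 .$$
The same argument applies with $S$ and $S'$ exchanged. So the outputs of the first step are $(\varepsilon/2,\delta/16)$-indistinguishable.

Given that output, the second step is $(\varepsilon/2,0)$-differentially private, by condition (a) and Theorem 2.1. By composition, the two idealized transcripts are $(\varepsilon,\delta/16)$-indistinguishable.

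Finally, run the real and the idealized executions on $T$ with the same noises. Under $E$, every answered round has $D_i(T)\le R-1$. By condition (a), both distances are then at most $R$, so the two transcripts coincide. Passing from the idealized to the real executions therefore adds at most $(1+e^\varepsilon)\delta/8$ to the additive term. The total is $\delta/16+(1+e^\varepsilon)\delta/8<\delta$. ∎
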